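\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{fullpage}

\newcommand{\card}[1]{\lVert #1 \rVert}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WAV}{\textup{opt-approval-CCAV-weighted}}
\newcommand{\WDV}{\textup{opt-approval-CCDV-weighted}}

\newcommand{\LANGDEF}[3]{\begin{center}{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule \multicolumn{2}{c}{\textsc{#1}}\\ \midrule
{\bf Given:} & #2\\ {\bf Question:} & #3\\ \bottomrule
\end{tabularx}}\end{center}}

\newcommand{\OPTDEF}[4]{\begin{center}{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule \multicolumn{2}{c}{\textsc{#1}}\\ \midrule
{\bf Given:} & #2\\ {\bf Solution:} & #3\\ {\bf Measure:} & #4\\ \bottomrule
\end{tabularx}}\end{center}}

\newtheorem{theorem}{Theorem}[section]
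\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{definition}[theorem]{Definition}

\title{Approximating Weighted Approval Control:\\ Time versus Accuracy under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bui, Chavrimootoo, Le, and Nguyen showed that constructive control by adding or deleting voters under approval is Log-APX-complete, whether or not the votes are weighted. We ask how much time it takes to beat their logarithmic ratio, as a function of the number $m$ of rivals of the preferred candidate and up to factors polynomial in the input size. Without weights, time $2^{O(m^2\log m)}$ is known to suffice for an optimal solution. We show that binary-encoded weights change the answer completely. Assuming the Exponential Time Hypothesis (ETH), an optimal solution cannot be found in time $2^{o(2^m)}$, and for each fixed $c$, a solution within $c$ votes of optimal cannot be found in time $2^{o(2^{m/(c+1)})}$. For the ratio $1+\eps$ with $\eps=2^{-\lceil\beta m\rceil}$, we determine the best running time under ETH up to a constant factor in the exponent: it is $2^{\Theta(m/\eps)}$ for each fixed rational $0<\beta<1$, and $2^{\Theta(1/\eps)}$ for $\beta=1$. The matching upper bounds rest on a new additive approximation algorithm.
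\end{abstract}

\section{Introduction}

Whoever organizes an election can often influence its result by deciding who takes part. The study of \emph{electoral control}~\cite{BTT92,HHR07} asks how hard it is for this organizer, the chair, to use that power. Under approval voting, it is NP-hard to find the fewest votes whose addition, or whose deletion, makes a preferred candidate win~\cite{HHR07}. A chair may be content with nearly the fewest, however, so the protection that this hardness offers depends on how well the problems can be approximated.

Bui, Chavrimootoo, Le, and Nguyen~\cite{BCLN25} recently classified the standard control problems under plurality, approval, and Condorcet by their polynomial-time approximability. The two approval problems just mentioned are the only NP-hard ones for which they obtain a logarithmic ratio. They prove that both are Log-APX-complete, and that this is so with and without weights on the votes.

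A better ratio therefore has to be paid for in time. The natural currency is the number of candidates, since many elections have far fewer candidates than voters. Let $m$ be the number of candidates other than the preferred one. Omitting factors polynomial in the input size, the unweighted problems can be solved exactly in time $2^{O(m^2\log m)}$~\cite{KKM20}. The weighted problems are also fixed-parameter tractable, but the algorithm for them, due to Bredereck et al.~\cite{BFNST20}, takes time doubly exponential in $m$. Many doubly exponential algorithms in voting have since been made singly exponential~\cite{KKM20}, and the classification of Bui et al.\ suggests that weights are harmless under approval. One might thus expect the same speedup here, at least if a small error is tolerated.

In this paper we show that, under the Exponential Time Hypothesis (ETH), there is no such speedup, even if any constant number of superfluous votes is tolerated. We also show how the running time grows as the ratio approaches one.

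\paragraph{Contributions}
Our results hold for both adding and deleting voters, with weights encoded in binary. They are summarized in Table~\ref{table:results}.
\begin{enumerate}
\item \emph{Performance ratios.} Let $\eps=2^{-\lceil\beta m\rceil}$ for a fixed rational $0<\beta<1$. We achieve the ratio $1+\eps$ in time $2^{O(m/\eps)}$, and we prove that time $2^{o(m/\eps)}$ is impossible under ETH. For $\eps=2^{-m}$ the tight bound is $2^{\Theta(2^m)}$ (Corollary~\ref{c:tight}). For larger $\eps$, down to accuracies given by small constants, our bounds differ by a factor of $O(m)$ in the exponent (Theorems~\ref{t:ratio-upper} and~\ref{t:ratio-lower}).
\item \emph{Additive error.} For fixed $c\geq1$, coming within $c$ votes of the optimum on an instance $I$ takes time $|I|^{O(2^{\gamma m})}$, where the best possible $\gamma$ is at most $O(\log(c+1)/c)$ and, under ETH, at least $1/(c+1)$ (Theorems~\ref{t:add-upper} and~\ref{t:add-lower}).
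\item \emph{Optimal solutions.} Under ETH, the optimum cannot be found in time $2^{o(2^m)}$. This matches the approach of~\cite{BFNST20}, run with the randomized integer programming algorithm of~\cite{RR23}, up to a factor of $\log m$ in the exponent. The problems are NP-hard already for $n$ votes and $m\leq\log_2 n+2$ (Corollary~\ref{c:np}).
\end{enumerate}
All of the lower bounds come from one construction, which uses the weights to make logarithmically many covering inequalities enforce a separate equation for each of many groups of votes.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|l|}
\hline
Guarantee & Achievable in time & Impossible under ETH\\
\hline\hline
Ratio $O(\log m)$ & polynomial~\cite{BCLN25} & -\\ \hline
Ratio $1+2^{-\lceil\beta m\rceil}$, fixed rational $0<\beta<1$ & {\boldmath$2^{O(m2^{\beta m})}$} & {\boldmath$2^{o(m2^{\beta m})}$}\\ \hline
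Ratio $1+2^{-m}$ & {\boldmath$2^{O(2^m)}$} & {\boldmath$2^{o(2^m)}$}\\ \hline\hline
Additive error $m$ & polynomial (LP rounding) & -\\ \hline
Additive error $o(m/\log m)$ & - & {\boldmath$|I|^{m^{O(1)}}$}\\ \hline
Additive error $c$, fixed $c\geq1$ & {\boldmath$|I|^{O(m2^{mH(1/(c+1))})}$} & {\boldmath$|I|^{o(2^{m/(c+1)}/m)}$}\\ \hline\hline
Optimal solution & $2^{O(2^m\log m)}$, randomized & {\boldmath$2^{o(2^m)}$}\\ \hline
\end{tabular}
\caption{Constructive control by adding or deleting weighted voters under approval. New results are in bold. Factors polynomial in the input size $|I|$ are omitted, and $H$ is the binary entropy function. Without weights, every guarantee is achievable in time $2^{O(m^2\log m)}$~\cite{KKM20}.}
\label{table:results}
\end{table}

\section{Preliminaries}

We first define the control problems and restate them as a covering problem. We then fix our measures of accuracy and our complexity assumption. We write $[n]=\{1,\ldots,n\}$, we let $\card{X}$ denote the cardinality of $X$, and we let $|I|$ denote the encoding length of an instance $I$. Logarithms are to base two, and $H(x)=-x\log x-(1-x)\log(1-x)$.

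\subsection{Elections and Electoral Control Problems}

A weighted approval election consists of a candidate set $C$ and a collection of votes. Each vote $v$ approves a subset of $C$ and has a positive integer weight $w(v)$, given in binary. The score of a candidate is the total weight of the votes that approve that candidate, and a unique winner is a candidate whose score exceeds all others. We follow~\cite{BCLN25} in naming and measuring the control problems.

\OPTDEF{\WAV}
{A candidate set $C$, a candidate $p\in C$, and collections $V$ (registered) and $W$ (unregistered) of weighted approval votes over $C$.}
{A collection $X\subseteq W$ such that $p$ is the unique winner of $(C,V\cup X)$.}
{$1+\card{X}$, to be minimized.}

In \WDV\ there is no $W$, and a solution is a collection $X\subseteq V$ such that $p$ is the unique winner of $(C,V-X)$. We refer to these two as the \emph{weighted control problems}. The members of $R=C-\{p\}$ are the \emph{rivals}, and $m=\card{R}\geq1$ throughout.

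Both are covering problems in disguise, as has been observed before~\cite{FHH15,BFNST20,BCLN25}.

\OPTDEF{Uniform Multiset Multicover (UMM)}
{A set $R$ of $m$ rivals, an integer demand $d_j$ for each $j\in R$, and a collection $U$ of $n$ votes, each with a \emph{type} $S_v\subseteq R$ and a positive integer weight $w(v)$.}
{A \emph{cover}, i.e., a collection $X\subseteq U$ such that $\cov_j(X)\geq d_j$ for each $j\in R$, where $\cov_j(X)=\sum_{v\in X:\,j\in S_v}w(v)$.}
{$1+\card{X}$, to be minimized.}

For each of these problems, $\opt$ denotes the least cardinality of a solution. A UMM instance has a cover exactly if $U$ is one. This is easy to test, so our algorithms assume that a cover exists.

\begin{lemma}\label{l:equiv}
The following holds for each of the two weighted control problems.
\begin{enumerate}
\item Each control instance can be turned in polynomial time into a UMM instance with the same rivals and the same $\opt$, all of whose covers are solutions to the control instance.
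\item Each UMM instance that has a cover and positive demands can be turned in polynomial time into a control instance with the same rivals and the same $\opt$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, let $d_j=\score(j)-\score(p)+1$, with scores taken in $(C,V)$. When adding voters, let $U$ consist of the votes in $W$ that approve $p$, and let $S_v$ be the set of rivals that $v$ does not approve. When deleting voters, let $U$ consist of the votes in $V$ that do not approve $p$, and let $S_v$ be the set of rivals that $v$ approves. Adding (respectively, deleting) $X\subseteq U$ increases $\score(p)-\score(j)$ by exactly $\cov_j(X)$. Adding (respectively, deleting) a vote outside $U$ increases none of these differences, so such votes can be dropped from any solution.

For the second part, we give control instances that the first part maps to the given UMM instance. When adding voters, each $v\in U$ becomes an unregistered vote of weight $w(v)$ approving $C-S_v$. For each $j$ with $d_j>1$, we register one vote of weight $d_j-1$ approving only $j$. When deleting voters, each $v\in U$ becomes a vote of weight $w(v)$ approving $S_v$. For each $j\in R$, we add one vote of weight $\cov_j(U)-d_j+1\geq1$ approving $C-\{j\}$.
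\end{proof}

Shifting the score differences by one gives the same lemma, and hence all of our results, in the nonunique-winner model.

\subsection{Approximations and Hardness}

An algorithm has \emph{ratio} $\rho$ if it always outputs a solution $X$ with $1+\card{X}\leq\rho\,(1+\opt)$, and it has \emph{additive error} $c$ if it always outputs a solution with $\card{X}\leq\opt+c$, provided that a solution exists. We do not require polynomial running time. Our algorithms even guarantee $\card{X}\leq\rho\cdot\opt$, so nothing depends on the ``$1+$'' in the measure.

We write ratios as $1+2^{-b}$ for an integer $1\leq b\leq m$. The running time will be governed by
\[
\Lambda(m,b)=2^b(m-b+1).
\]
If $\eps=2^{-b}$ and $b/m$ is bounded away from one, then $\Lambda(m,b)=\Theta(m/\eps)$.

\begin{definition}
An \emph{accuracy function} is a function $b$ on the positive integers, computable in time polynomial in its argument, such that $b(1)=1$ and $b(m+1)-b(m)\in\{0,1\}$ for each $m$.
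\end{definition}

Examples are $\min\{m,b_0\}$ for a positive integer $b_0$, and $\lceil\beta m\rceil$ for a rational $0<\beta\leq1$.

ETH states that for some $\delta_0>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta_0n})$~\cite{IPZ01}. We use it through the following problem.

\LANGDEF{Subset Sum}
{A list of $s$ nonnegative integers and a nonnegative integer target $t$.}
{Does some sublist sum to $t$?}

\begin{proposition}[\cite{IPZ01}; see also \cite{JLL16}]\label{p:eth}
Assuming ETH, there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(2^{\delta s})$, even if all numbers have $O(s)$ bits.
\end{proposition}

This follows from the Sparsification Lemma of~\cite{IPZ01} and the textbook reduction from 3-SAT, which uses two numbers and one decimal digit for each variable and each clause. Our reductions are deterministic, so the randomized version of ETH gives the same lower bounds against randomized algorithms.

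\section{Approximations}\label{s:approx}

In this section we give the algorithms against which our lower bounds should be measured. By Lemma~\ref{l:equiv}, it suffices to give them for UMM.

\subsection{Basic Algorithms}

We start with two standard tools; similar ones are used for multidimensional knapsack in~\cite{FC84}.

\begin{lemma}\label{l:lp}
UMM has a polynomial-time algorithm with additive error $m$.
\end{lemma}
\begin{proof}
Compute an optimal vertex of the linear program that minimizes $\sum_v x_v$ subject to $x\in[0,1]^U$ and $\sum_{v:\,j\in S_v}w(v)x_v\geq d_j$ for each $j\in R$. At a vertex, $n$ linearly independent constraints are tight, so at most $m$ variables are fractional. Rounding them up gives a cover of size at most $\opt+m$.
\end{proof}

\begin{lemma}\label{l:enum}
Given a UMM instance and a positive integer $k$, one can find an optimal cover, or report correctly that $\opt>k$, in time $\binom{2^m+k}{k}|I|^{O(1)}$. Moreover, if $\opt\leq k$, then keeping only the $k$ heaviest votes of each type does not change $\opt$.
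\end{lemma}
\begin{proof}
Sort the votes of each type by nonincreasing weight. Replacing a vote in a cover by an unused earlier vote of the same type gives a cover. So some optimal cover takes a prefix of each sorted list, which proves the second claim. For the first, try all vectors of prefix lengths with sum at most $k$. There are at most $2^m$ types and thus at most $\binom{2^m+k}{k}$ such vectors.
\end{proof}

The same observation underlies the exact algorithm of Bredereck et al.~\cite{BFNST20}. Let $f_S(x)$ be the total weight of the $x$ heaviest votes of type $S$, interpolated linearly. This function is concave, so the condition $u_S\leq f_S(x_S)$ is a conjunction of linear inequalities. Minimizing $\sum_S x_S$ subject to these conditions, the bounds on each $x_S$, and $\sum_{S\ni j}u_S\geq d_j$ is an integer program with at most $2^{m+1}$ variables. Reis and Rothvoss~\cite{RR23} solve integer programs with $N$ variables in randomized time $(\log 2N)^{O(N)}$ times a polynomial, which gives the bound $2^{O(2^m\log m)}$ in Table~\ref{table:results}.

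\subsection{Small Additive Error}

The cost of the exact algorithm comes from the $2^m$ types. We now show that a few spare votes greatly reduce the number of types that have to be told apart. A spare vote creates slack against the rivals in its type, and against those rivals the weights of all lighter votes may be rounded. For an integer $c\geq0$, let
\[
\tau(m,c)=\sum_{0\leq i\leq m/(c+1)}\binom{m}{i}.
\]
For $c\geq1$, the standard entropy bound and the inequality $H(x)\leq x\log(e/x)$ give
\begin{equation}\label{e:tau}
\log\tau(m,c)\;\leq\; m\,H\!\left(\frac1{c+1}\right)\;\leq\;\frac{m\log(e(c+1))}{c+1}.
\end{equation}

\begin{theorem}\label{t:add-upper}
Given an integer $c\geq0$ and an instance of UMM, or of either weighted control problem, with $m$ rivals and $n$ votes, a solution of size at most $\opt+c$ can be found in time $(n+1)^{O(m\,\tau(m,c))}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
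By Lemma~\ref{l:lp} we may assume that $c<m$. Let $\theta=m/(c+1)$ and $\tau=\tau(m,c)$. The algorithm does the following for each $Y\subseteq U$ with $\card{Y}\leq c$, and outputs the smallest cover that it encounters.
\begin{enumerate}
\item For each rival $j$, let $\sigma_j$ be the largest weight of a vote in $Y$ whose type contains $j$, and let $\sigma_j=0$ if there is no such vote. The \emph{trace} of a vote $v\in U-Y$ is
\[
T_v=\{j\in S_v\mid \sigma_j<w(v)\}.
\]
\item Let $Z=\{v\in U-Y\mid\card{T_v}>\theta\}$. Partition $U-(Y\cup Z)$ by trace, letting $U_T$ be the class of votes with trace $T$. There are at most $\tau$ classes.
\item For $v\in U_T$, let $r_j(v)=\lfloor n\,w(v)/\sigma_j\rfloor$ if $j\in S_v-T$, and let $r_j(v)=0$ otherwise. In the first case $1\leq w(v)\leq\sigma_j$, so $r_j(v)$ is well defined and lies between $0$ and $n$. The \emph{signature} of a collection $A\subseteq U_T$ consists of $\card{A}$ and the $m$ sums $\sum_{v\in A}r_j(v)$. For each class, and each signature attained in that class, store one collection of maximum total weight with that signature.
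\item For each way of picking one stored collection $A_T$ from every class, test whether $Y\cup Z\cup\bigcup_TA_T$ is a cover.
\end{enumerate}
There are at most $M=(n+1)(n^2+1)^m$ signatures. Signatures and weights are both additive, so Step~3 can be carried out by the usual knapsack dynamic program, which scans the votes of a class and keeps a heaviest collection for each signature. There are at most $(n+1)^c$ choices of $Y$ and at most $M^\tau$ choices in Step~4. This gives the stated running time.

To prove correctness, fix an optimal cover $X^*$. We construct a suitable $Y$ by scanning $U-X^*$ in order of nonincreasing weight. A vote is put into $Y$ if its type contains more than $\theta$ rivals that occur in the type of no vote already in $Y$. Since $(c+1)\theta=m$, at most $c$ votes are put into $Y$. Consider the iteration of the algorithm for this $Y$.

We claim that $Z\subseteq X^*$. Indeed, let $v\in U-(X^*\cup Y)$. When $v$ was scanned, all but at most $\theta$ rivals of $S_v$ occurred in the types of votes already in $Y$, and those votes have weight at least $w(v)$. So $\card{T_v}\leq\theta$, and $v\notin Z$.

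Let $A_T^*=X^*\cap U_T$. As $Y\cap X^*=\emptyset$, the cover $X^*$ is the disjoint union of $Z$ and the collections $A_T^*$. Let $A_T$ be the stored collection with the same signature as $A^*_T$, and let $X=Y\cup Z\cup\bigcup_TA_T$. The algorithm tests $X$, and $\card{X}=\card{Y}+\card{X^*}\leq\opt+c$. It remains to prove that $\cov_j(X)\geq\cov_j(X^*)$ for each rival $j$.

If $j\in T$, then $j$ is in the type of every vote of $U_T$. So $\cov_j$ equals total weight on this class, and $\cov_j(A_T)\geq\cov_j(A_T^*)$ by the choice of $A_T$. To handle the other classes, let $A=\bigcup_{T\not\ni j}A_T$ and $A^*=\bigcup_{T\not\ni j}A^*_T$. If $\sigma_j=0$, then $j\in S_v$ implies $j\in T_v$, so $\cov_j(A)=\cov_j(A^*)=0$. If $\sigma_j>0$, then
\[
\cov_j(A)\;\geq\;\frac{\sigma_j}{n}\sum_{v\in A}r_j(v)\;=\;\frac{\sigma_j}{n}\sum_{v\in A^*}r_j(v)\;\geq\;\cov_j(A^*)-\card{A^*}\frac{\sigma_j}{n}\;\geq\;\cov_j(A^*)-\sigma_j.
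\]
In both cases the loss is at most $\sigma_j$, and $\cov_j(Y)\geq\sigma_j$ makes up for it. Thus $X$ is a cover.
\end{proof}

\subsection{Ratios Close to One}

Lemmas~\ref{l:lp} and~\ref{l:enum} alone give the ratio $1+\eps$ in time $2^{O(m^2/\eps)}$ for $0<\eps\leq1$: enumerate if $\opt\leq m/\eps$, and round otherwise. For very small $\eps$ this is not optimal. Theorem~\ref{t:add-upper} lets us stop the enumeration much earlier.

\begin{theorem}\label{t:ratio-upper}
Given an instance of either weighted control problem and an integer $1\leq b\leq m$, a solution of size at most $(1+2^{-b})\,\opt$ can be found in time $2^{O(\kappa\,\Lambda(m,b))}|I|^{O(1)}$, where
\[
\kappa=\min\Bigl\{m,\ \frac mb\log\frac{2m}{b}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Let $c$ be the least positive integer with $\tau(m,c)^3\leq2^b$. Since $\tau(m,m)=1$, we have $c\leq m$. By~\eqref{e:tau}, the defining inequality holds as soon as $3(m/b)\log(e(c+1))\leq c+1$, so we also have $c=O((m/b)\log(2m/b))$. Thus $c=O(\kappa)$. We run the following three procedures and output the smallest cover found.
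\begin{enumerate}
\item Apply Lemma~\ref{l:enum} with $k=c2^b$.
\item Apply Lemma~\ref{l:lp}.
\item If $c<m$, keep only the $m2^b$ heaviest votes of each type and, if a cover still exists, apply Theorem~\ref{t:add-upper} with additive error $c$.
\end{enumerate}
If $\opt\leq c2^b$, the first procedure finds an optimal cover. If $\opt\geq m2^b$, the second errs by at most $m\leq2^{-b}\opt$. In the remaining case $c<m$, and discarding votes preserves $\opt$ by Lemma~\ref{l:enum}. So the third procedure errs by at most $c\leq2^{-b}\opt$.

The first procedure is within the time bound because
\[
\binom{2^m+k}{k}\leq\bigl(e(1+2^m/k)\bigr)^k\leq\bigl(e\,2^{m-b+1}\bigr)^{c2^b}\leq 2^{3c\,\Lambda(m,b)}.
\]
The third procedure keeps at most $m2^{b+m}<2^{3m}$ votes, so it takes time $2^{O(m^2\tau(m,c))}|I|^{O(1)}$. Since $c<m$, we have $\tau(m,c)>m$, and hence $m^2\tau(m,c)\leq\tau(m,c)^3\leq2^b\leq\Lambda(m,b)$.
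\end{proof}

\section{Inapproximability}\label{s:inapprox}

We now prove our lower bounds. We give one reduction from Subset Sum and then use it with different parameters.

\subsection{The Construction}

We split the Subset Sum numbers into $N$ blocks of $g$ numbers each, and the chair should choose one sublist in every block. The difficulty is to make the chair choose exactly once per block. We can afford only $\log N$ rivals for naming the blocks, and each rival contributes just one inequality with nonnegative coefficients.

Two properties of the weights overcome this. First, we give each rival a positive price, and we make the weight of a vote almost inversely proportional to the total price of its type. All votes then supply almost the same priced coverage, so a cover that meets the budget has nothing to spare, and the inequalities become equations. Second, the total prices belonging to different blocks are pairwise coprime, so each equation splits into $N$ congruences, one per block. Both properties can be had at once because a suitable arithmetic progression has pairwise coprime terms.

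\begin{construction}\label{con}
Let $h,g\geq1$ and $N=2^h$. We are given nonnegative integers $z_{a,i}$, for $0\leq a<N$ and $i\in[g]$, whose sum is $\Sigma$, and a target $0\leq t\leq\Sigma$. For $x\in\{0,1\}^g$, let $z(a,x)=\sum_{i\in[g]}x_iz_{a,i}$. Let
\[
F=2g\cdot N!,\qquad q_a=(a+1)F+1,\qquad Q=\prod_{a=0}^{N-1}q_a,\qquad Q_a=Q/q_a,\qquad K=(2N+1)\Sigma+1.
\]
We construct the following UMM instance.
\begin{itemize}
\item There are $h+2g+2$ rivals: the \emph{address rivals} $\alpha_0,\ldots,\alpha_{h-1}$, the \emph{choice rivals} $\gamma_{i,0}$ and $\gamma_{i,1}$ for $i\in[g]$, and the \emph{sign rivals} $\oplus$ and $\ominus$. For $0\leq a<N$, let $B_a$ be the set of those $\alpha_i$ for which $2^i$ occurs in the binary expansion of $a$.
\item For each $0\leq a<N$ and each $x\in\{0,1\}^g$ there are two votes, which belong to \emph{block} $a$:
\begin{enumerate}
\item the vote $v^+_{a,x}$ has type $B_a\cup\{\gamma_{i,x_i}\mid i\in[g]\}\cup\{\oplus\}$ and weight $KQ_a+z(a,x)$;
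\item the vote $v^-_{a,x}$ has type $B_a\cup\{\gamma_{i,1-x_i}\mid i\in[g]\}\cup\{\ominus\}$ and weight $KQ_a-z(a,x)$.
\end{enumerate}
\item Let $D_j=2\sum_{a:\,j\in B_a}Q_a$ if $j$ is an address rival, and let $D_j=\sum_aQ_a$ otherwise. The demands are
\[
d_\oplus=KD_\oplus+t,\qquad d_\ominus=KD_\ominus-t,\qquad d_j=KD_j-\Sigma\ \text{ for every other rival }j.
\]
\end{itemize}
\end{construction}

All weights and demands are positive, because $K>\Sigma$ and each $Q_a$ and $D_j$ is a positive integer. There are $2^{g+1}N$ votes, and $Q$ has $O(N^2\log N+N\log g)$ bits. So the instance can be computed in time $2^g$ times a polynomial in the length of the Subset Sum instance.

\begin{proposition}\label{p:main}
The instance of Construction~\ref{con} has a cover. If some sublist of the numbers $z_{a,i}$ sums to $t$, then $\opt=2N$. Otherwise, $\opt\geq2N+1$.
\end{proposition}
\begin{proof}
For a collection $X$ of votes, let $n_{a,j}(X)$ be the number of its votes that belong to block $a$ and whose type contains $j$. Let
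\[
E_j(X)=\sum_a n_{a,j}(X)\,Q_a .
\]
The weight of each vote of block $a$ is at most $KQ_a+\Sigma$, so
\begin{equation}\label{e:close}
\cov_j(X)\leq KE_j(X)+\card{X}\,\Sigma.
\end{equation}

\emph{The intended covers.}
A sublist is described by a tuple $\mathbf{x}=(x^0,\ldots,x^{N-1})$ of vectors in $\{0,1\}^g$, and its sum is $z(\mathbf{x})=\sum_az(a,x^a)$. Let $X(\mathbf{x})$ consist of the $2N$ votes $v^+_{a,x^a}$ and $v^-_{a,x^a}$. The types of its two votes from block $a$ both contain $B_a$, and each choice rival and each sign rival lies in exactly one of them. Hence $E_j(X(\mathbf{x}))=D_j$ for each rival $j$. Moreover,
\[
\cov_\oplus(X(\mathbf{x}))=KD_\oplus+z(\mathbf{x}),\qquad \cov_\ominus(X(\mathbf{x}))=KD_\ominus-z(\mathbf{x}),
\]
and $\cov_j(X(\mathbf{x}))\geq KD_j-z(\mathbf{x})\geq KD_j-\Sigma$ for every $j$. So $X(\mathbf{x})$ is a cover if and only if $z(\mathbf{x})=t$.

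The collections $X(\mathbf{0})$ and $X(\mathbf{1})$, which describe the empty sublist and the full list, are disjoint. Their union covers each rival $j$ to at least $2KD_j-\Sigma\geq KD_j+\Sigma\geq d_j$, so a cover exists. To finish the proof, it suffices to show that every cover $X$ with $\card{X}\leq2N$ equals $X(\mathbf{x})$ for some $\mathbf{x}$. Fix such a cover $X$.

\emph{The inequalities are equations.}
By~\eqref{e:close}, we have $KE_j(X)+2N\Sigma\geq d_j\geq KD_j-\Sigma$ for each $j$. Thus $K(D_j-E_j(X))\leq(2N+1)\Sigma<K$, and since $D_j$ and $E_j(X)$ are integers, $E_j(X)\geq D_j$.

Assign positive prices to the rivals by
\[
y(\alpha_i)=2^iF,\qquad y(\gamma_{i,0})=y(\gamma_{i,1})=1,\qquad y(\oplus)=y(\ominus)=F+1-g.
\]
The type of each vote of block $a$ has total price $aF+g+(F+1-g)=q_a$. As $q_aQ_a=Q$, every collection $X'$ of votes satisfies $\sum_jy(j)E_j(X')=Q\card{X'}$. Applying this to $X$ and to $X(\mathbf{0})$ yields
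\[
2NQ\;\geq\; Q\card{X}\;=\;\sum_jy(j)E_j(X)\;\geq\;\sum_jy(j)D_j\;=\;2NQ.
\]
Since all prices are positive, it follows that $E_j(X)=D_j$ for every rival $j$.

\emph{The equations split by block.}
The numbers $q_a$ are pairwise coprime. Indeed, a prime dividing $q_a$ and $q_{a'}$, where $a<a'$, divides $(a'-a)F$. Since $a'-a$ divides $F$, that prime divides $F$, which contradicts $q_a\equiv1\pmod F$. Consequently $Q_a$ is invertible modulo $q_a$, whereas $q_a$ divides $Q_{a'}$ for each $a'\neq a$.

Let $j$ be a choice rival or a sign rival. The equation $E_j(X)=D_j$ reads $\sum_a(n_{a,j}(X)-1)Q_a=0$. Reducing it modulo $q_a$ gives $n_{a,j}(X)\equiv1\pmod{q_a}$. As $0\leq n_{a,j}(X)\leq2N<q_a$, we obtain $n_{a,j}(X)=1$ for every block $a$.

Taking $j=\oplus$ and $j=\ominus$ shows that the votes of $X$ in block $a$ are exactly one vote $v^+_{a,x}$ and exactly one vote $v^-_{a,x'}$. If $x_i\neq x'_i$ for some $i$, then both types would contain $\gamma_{i,x_i}$, which we have just excluded. So $x=x'$ in every block, and $X$ has the required form.
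\end{proof}

\begin{corollary}\label{c:np}
Both weighted control problems are NP-hard on instances with $n$ votes in total and $m\leq\log n+2$ rivals.
\end{corollary}
\begin{proof}
Given a Subset Sum instance with $s\geq2$ numbers, reject it if the target exceeds their sum. Otherwise, pad it with zeros and apply Construction~\ref{con} with $g=1$ and $h=\lceil\log s\rceil$, followed by Lemma~\ref{l:equiv}. This takes polynomial time and gives $h+4$ rivals and at least $2^{h+2}$ votes. Correctness follows from Proposition~\ref{p:main}.
\end{proof}

Unweighted instances with so few rivals are solvable in quasipolynomial time~\cite{KKM20}. In the remaining proofs we again assume that the target is at most the sum of the numbers.

\subsection{Ratios Close to One}

The accuracy of an algorithm determines how many blocks we can use, since the algorithm must distinguish $2N$ from $2N+1$. We spend all of the remaining rivals on making the blocks large.

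\begin{theorem}\label{t:ratio-lower}
Assuming ETH, there is a constant $\eta>0$ with the following property. Let $b$ be an accuracy function, and let $\ell\geq1$ be a constant such that $\ell\leq\eta2^{b(m)}$ for all large $m$. Then neither weighted control problem has an algorithm with ratio $1+2^{-b(m)}$ and running time $O(2^{\eta\,\Lambda(m,b(m))}|I|^\ell)$.
\end{theorem}

If $b$ is unbounded, then every $\ell$ qualifies. The condition on $\ell$ is there so that the theorem also applies to constant ratios that are close enough to one.

\begin{proof}
Let $\delta$ be as in Proposition~\ref{p:eth}, let $\eta=\min\{1/32,\,\delta/200\}$, and suppose that such an algorithm exists. Fix $m_0$ such that $\ell\leq\eta2^{b(m)}$ for all $m\geq m_0$. In particular, $b(m)\geq5$ for these $m$. Write $\Lambda_m=\Lambda(m,b(m))$. When $m$ grows by one, exactly one of $b(m)$ and $m-b(m)+1$ grows by one and the other is unchanged. So $\Lambda_m<\Lambda_{m+1}\leq2\Lambda_m$, and $\Lambda_m\geq m$.

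Consider a Subset Sum instance with $s$ numbers of $O(s)$ bits each, where $32s>\Lambda_{m_0}$. Let $m$ be the least integer with $\Lambda_m\geq32s$. Then $m>m_0$ and $m\leq\Lambda_m<64s$. Writing $b$ for $b(m)$, let
\[
h=b-4,\qquad N=2^h,\qquad g=\lfloor(m-b)/2\rfloor+1.
\]
We have $(m-b+1)/2\leq g\leq m-b+1$, and therefore
\[
s\leq\Lambda_m/32\leq Ng\leq\Lambda_m/16<4s\qquad\text{and}\qquad \ell g\leq\eta\Lambda_m.
\]
Pad the list with zeros to length $Ng$ and apply Construction~\ref{con}. The number of rivals is $h+2g+2\in\{m-1,m\}$. If it is $m-1$, add a copy of one rival, with the same demand and occurring in the same types; this does not change the covers. Lemma~\ref{l:equiv} now gives, in time $2^gs^{O(1)}$, a control instance with exactly $m$ rivals. Let $X$ be the solution that the algorithm outputs on it.

If the Subset Sum instance is a yes-instance, then Proposition~\ref{p:main} and $1+2N<2^b$ give
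\[
1+\card{X}\leq(1+2^{-b})(1+2N)<2+2N,
\]
so $\card{X}\leq2N$. If it is a no-instance, then $\card{X}\geq2N+1$. We have thus decided Subset Sum in time
\[
2^{\eta\Lambda_m}\bigl(2^gs^{O(1)}\bigr)^\ell\leq2^{2\eta\Lambda_m}s^{O(1)}\leq2^{128\eta s}s^{O(1)}=O(2^{\delta s}),
\]
which contradicts Proposition~\ref{p:eth}.
\end{proof}

\begin{corollary}\label{c:tight}
Fix a rational $0<\beta\leq1$, let $\eps=2^{-\lceil\beta m\rceil}$, and consider either weighted control problem.
\begin{enumerate}
\item If $\beta<1$, then the ratio $1+\eps$ is achievable in time $2^{O(m/\eps)}|I|^{O(1)}$ but, assuming ETH, not in time $2^{o(m/\eps)}|I|^{O(1)}$.
\item If $\beta=1$, then the ratio $1+\eps$ is achievable in time $2^{O(2^m)}|I|^{O(1)}$ but, assuming ETH, not in time $2^{o(2^m)}|I|^{O(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The accuracy function $b(m)=\lceil\beta m\rceil$ is unbounded, and it has $\kappa=O(1)$ in Theorem~\ref{t:ratio-upper}. Moreover, $\Lambda(m,b(m))$ is $\Theta(m/\eps)$ if $\beta<1$ and is $2^m$ if $\beta=1$. Now apply Theorems~\ref{t:ratio-upper} and~\ref{t:ratio-lower}.
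\end{proof}

In particular, under ETH there is no approximation scheme that runs in time $2^{o(2^m)}(|I|/\eps)^{O(1)}$. Thus a polynomial dependence on $1/\eps$ costs nearly as much as solving the problem exactly.

\subsection{Small Additive Error}

Theorem~\ref{t:add-upper} shows that spare votes reduce the coefficient of $m$ in the second exponent. Our last result shows that no constant number of them removes that exponent. Its case $c=0$ is the lower bound for optimal solutions.

\begin{theorem}\label{t:add-lower}
Assuming ETH, the following holds for each weighted control problem.
\begin{enumerate}
\item For each fixed integer $c\geq0$, no algorithm with additive error $c$ runs in time $2^{o(2^{m/(c+1)})}|I|^{O(1)}$, and none runs in time $|I|^{o(2^{m/(c+1)}/m)}$.
\item No algorithm with additive error $o(m/\log m)$ runs in time $|I|^{m^{O(1)}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
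Consider a Subset Sum instance with $s\geq2$ numbers of $O(s)$ bits each. Pad it with zeros and apply Construction~\ref{con} with $g=1$ and $h=\lceil\log s\rceil$, so that $N<2s$. Take the union of $r$ copies of the result, on pairwise disjoint sets of rivals and votes, and apply Lemma~\ref{l:equiv}. The control instance $I$ has $m=r(h+4)$ rivals and is computable in time $(rs)^{O(1)}$. A collection of votes is a cover of the union exactly if it contains a cover of each copy. So by Proposition~\ref{p:main}, $\opt=2Nr$ for a yes-instance and $\opt\geq2Nr+r$ for a no-instance. Hence any solution of size less than $\opt+r$ decides the Subset Sum instance.

For the first part, let $r=c+1$. Then $2^{m/(c+1)}=16N<32s$ and $\log|I|=O(\log s)=O(m)$. Both running times are therefore $2^{o(s)}$, contradicting Proposition~\ref{p:eth}.

For the second part, suppose that the running time is at most $|I|^{m^\ell}$ for an integer $\ell\geq1$ and all large $m$, and let $r=\lceil s^{1/(2\ell)}\rceil$. Then $h+4\leq\log s+5\leq2\ell\log m+5$, so $r=\Omega(m/\log m)$. For large $s$, the additive error is thus less than $r$. Since $m^\ell=O(\sqrt{s}\log^\ell s)$ and $|I|=s^{O(1)}$, the running time is again $2^{o(s)}$.
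\end{proof}

The error in the second part cannot be raised to $\xi m$ for any constant $\xi>0$. Indeed, for $c=\lfloor\xi m\rfloor$ we have $\tau(m,c)\leq(m+1)^{1/\xi}$, so the algorithm of Theorem~\ref{t:add-upper} then runs in time $|I|^{m^{O(1)}}$.

\section{Related Work}

Electoral control was introduced by Bartholdi, Tovey, and Trick~\cite{BTT92}, and Hemaspaandra, Hemaspaandra, and Rothe~\cite{HHR07} settled its decision complexity under approval. Faliszewski, Hemaspaandra, and Hemaspaandra~\cite{FHH15} studied weighted control and gave logarithmic approximations for $t$-approval and $t$-veto. They use the covering problem that we call UMM, together with the algorithm of Kolliopoulos and Young~\cite{KY05}. Bui et al.~\cite{BCLN25}, whose classification prompted our question, use the same algorithm for approval. Their hardness proofs are from Set Cover and use only unit weights, so those proofs cannot separate the weighted from the unweighted problems.

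The closest earlier work on few candidates is that of Bredereck et al.~\cite{BFNST20}, who proved that UMM and the two weighted control problems are fixed-parameter tractable. Whether algorithms of this kind, based on integer programming, can be replaced by faster ones is a question raised for voting in general in~\cite{BCFGNW14}. Knop, Kouteck\'y, and Mnich~\cite{KKM20} gave singly exponential algorithms for many such problems. These include Weighted Set Multicover, in which the weights are costs and not multiplicities, and hence approval control with unweighted votes. They name large coefficients as an obstacle to their method. Theorem~\ref{t:add-lower} shows that, under ETH, no method overcomes this obstacle for UMM. For integer programs with few constraints and small coefficients, see the lower bound of Knop, Pilipczuk, and Wrochna~\cite{KPW20} and the equivalences of Rohwedder and W\k{e}grzycki~\cite{RW25}. To our knowledge, no lower bound beyond $2^{m^{O(1)}}$ was known for UMM or for weighted approval control.

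Our proofs borrow several ideas. Kowalik et al.~\cite{KLMPS24} proved a doubly exponential lower bound for detecting points in integer cones by addressing Subset Sum numbers with binary vectors of logarithmic length. Their problem provides equations and lets a vector carry its number in a separate coordinate. In ours, there are only covering inequalities and all nonzero entries of a vector are equal, and Construction~\ref{con} is designed to get around these two restrictions. Sums of fractions with coprime denominators were used to separate constraints by Wojtczak~\cite{Woj18}, and the coprime arithmetic progression is the one from G\"odel's coding of sequences~\cite{God31}. Listing all sublists of a block is the familiar split-and-list technique; see, e.g.,~\cite{PW10}. On the algorithmic side, rounding followed by dynamic programming goes back to Ibarra and Kim~\cite{IK75}. The new step in Theorem~\ref{t:add-upper} is the choice of spare votes that leaves every undecided vote with a small trace.

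\section{Conclusion}

In polynomial time, weighted and unweighted approval control have the same approximability up to constant factors~\cite{BCLN25}. We have shown that, under ETH, this agreement ends once the chair may spend time exponential in the number of candidates. Singly exponential time then solves the unweighted problems exactly, but with binary weights it does not even give additive error $o(m/\log m)$. For the exponentially small errors of Corollary~\ref{c:tight}, our upper and lower bounds agree up to a constant factor in the exponent.

Our doubly exponential bounds use long weights, and some such feature is needed: if all weights are at most $w_{\max}$, then dynamic programming over coverage vectors finds an optimal solution in time $(nw_{\max}+1)^{m}|I|^{O(1)}$.

Three gaps remain. The first is the factor $\kappa$ in Theorem~\ref{t:ratio-upper} when $b=o(m)$; we do not know whether the ratio $1+\eps$ is achievable in time $2^{O(m/\eps)}|I|^{O(1)}$ for every $\eps$. The second is the gap between $1/(c+1)$ and $H(1/(c+1))$ for additive error $c$. The third is the factor $\log m$ in the exponent for optimal solutions, which would disappear if integer programs with $N$ variables could be solved in time $2^{O(N)}$ times a polynomial.

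\end{document}
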